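# The worst-case complexity of nonconvex optimization using unshifted Newton and negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how efficient an algorithm for nonconvex unconstrained optimization can be when it works with Newton directions and directions of negative curvature. Each query provides a gradient, a product with the Hessian, a solve with the Hessian (modified only in its nonpositive eigenvalues), and a direction attaining a fraction $\theta$ of the most negative curvature. The objective is bounded below and has Lipschitz-continuous gradient and Hessian. In the worst case over all dimensions, the best deterministic algorithm needs $\Theta(\varepsilon^{-7/4}+\theta^{-3}\varepsilon^{-3/2})$ queries to reach an approximate second-order critical point. The first term is needed just to make the gradient small, even with exact eigenvectors and free linesearches, and also for randomized algorithms with bounded query points. Thus no rule for selecting, scaling or combining these directions attains the order $\varepsilon^{-3/2}$ of regularized Newton methods. If the solves use a shift that is fixed during the run, that order is attainable, for fixed $\theta$, if and only if the shift is of order $\sqrt\varepsilon$.

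*Keywords:* Newton's method; Negative curvature; Unconstrained optimization; Worst-case complexity

## 1. Introduction

We study the cost of computing approximate local solutions of the problem

$$\min_x f(x), \tag{1}$$

for a smooth and possibly nonconvex function $f:\mathbb R^n\to\mathbb R$.

A classical approach computes in each iteration a modified Newton direction and a direction of negative curvature, for instance from the factorization of Gill and Murray [9]. McCormick [13] and Moré and Sorensen [15] combine the two directions along a curve, while Gould et al. [10] select one of them. Olivares et al. [19] choose between both strategies in each iteration. They leave open how the quality of the negative curvature direction affects the efficiency of the algorithm, and whether it pays to improve the directions by iterative methods. Modified Newton methods continue to be developed; see Ansari-Önnestam et al. [2].

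The standard guarantee for schemes of this type is that $O(\varepsilon^{-2})$ iterations reduce the norm of the gradient to $\varepsilon$ (see Curtis and Robinson [8]). Cartis et al. [6] show that Newton's method can be essentially that slow. In contrast, the cubic regularization of Nesterov and Polyak [18] needs $O(\varepsilon^{-3/2})$ iterations, and Carmon et al. [4] prove that this order is optimal. Royer and Wright [20] attain it with a linesearch, by including Newton directions for a Hessian shifted by a multiple of $\sqrt\varepsilon$. Examples of slow convergence for particular methods do not show that such a shift is necessary. A better use of the classical directions, perhaps with memory or extrapolation, might achieve the same order.

Without linear solves, the order $\varepsilon^{-7/4}$ is attained up to logarithms by Agarwal et al. [1] and Carmon et al. [3]. Li and Lin [12] remove the logarithm for first-order points. Carmon et al. [5] prove a lower bound of order $\varepsilon^{-12/7}$ for deterministic gradient methods, and Wu et al. [22] have recently obtained sharp bounds when the number of full Hessians is limited. We claim no priority for the case of gradient queries alone. The difficulty in our setting is that every query solves a Newton system, and one such solve crosses the long quadratic chains on which lower bounds for gradient methods rely.

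Our aim is to find the best efficiency that any use of the classical directions can achieve. Let $\Delta$ bound the initial optimality gap, let $L_1$ and $L_2$ be Lipschitz constants for the gradient and the Hessian, and let $\theta$ be the quality of the negative curvature direction. In the query model of Section 2, and for small $\varepsilon$, we prove that the optimal dimension-free complexity of deterministic algorithms is

$$\Theta\!\left(\frac{\Delta L_1^{1/2}L_2^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta L_2^{1/2}}{\theta^{3}\,\varepsilon^{3/2}}\right). \tag{2}$$

The upper bound uses no linear solves. Hence, in the worst case, exact Newton directions add nothing to Hessian-vector products. We also prove that they cannot improve on the accelerated gradient method for convex problems, and we bound the loss caused by any fixed shift.

The main device is to give each edge of a quadratic chain a slack variable, which is free of charge only on a short interval. The Newton model does not see the ends of that interval. It therefore uses the slack instead of moving the rest of the chain.

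The rest of the paper is arranged in six sections. Section 2 defines the model, and Section 3 gives conditions that limit the information in each query. Section 4 constructs the worst-case problems, and Section 5 presents a matching algorithm. Section 6 discusses the results, and Section 7 concludes.

## 2. Basic definitions and the model for the search directions

We write $g(x)\equiv\nabla f(x)$ and $H(x)\equiv\nabla^2f(x)$, and denote by $\lambda(x)$ the smallest eigenvalue of $H(x)$. The initial point is $x_0=0$, and the following properties are assumed.

A1. It holds that $f(0)-\inf f\leqslant\Delta$.

A2. For all $x$ and $x'$, $\|H(x)\|\leqslant L_1$ and $\|H(x)-H(x')\|\leqslant L_2\|x-x'\|$.

Given $\varepsilon>0$, we define

$$\gamma=\sqrt{L_2\varepsilon},\qquad T=\Delta L_2^{1/2}\varepsilon^{-3/2},\qquad \chi=L_1/\gamma,$$

and look for a point satisfying

$$\|g(x)\|\leqslant\varepsilon,\qquad \lambda(x)\geqslant-\gamma. \tag{3}$$

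We assume that $\chi\geqslant2$ and that $T$ exceeds a sufficiently large absolute constant. Both hold for small $\varepsilon$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1. Computing the directions

Fix a shift $\sigma\geqslant0$ and a quality $\theta\in(0,1]$. The classical directions correspond to $\sigma=0$. A *query* consists of a point $x$ and a vector $v$, and its answer contains:

- The value $f(x)$, the gradient $g(x)$ and the product $H(x)v$.
- The vector $(|H(x)|+\sigma I)^\dagger v$. Here $|H|$ is obtained from $H$ by taking absolute values of the eigenvalues, and $\dagger$ denotes the pseudoinverse.
- If $\lambda(x)<0$, a unit vector $d$ such that
$$d^{\mathrm T}H(x)d\leqslant\theta\lambda(x), \tag{4}$$
and otherwise $d=0$.
- The restriction of $f$ to the span of all vectors submitted or returned so far.

Two queries give a modified Newton direction and a direction of negative curvature. For $\sigma=0$, the former is the exact Newton direction whenever $H(x)$ is positive definite. The last item makes every linesearch, curvilinear search or subspace minimization along known directions free. The algorithm has no other access to $f$, and it may return any point.

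We also consider *complete* answers. Let $\mathscr N(x)$ be the sum of the eigenspaces of $H(x)$ for nonpositive eigenvalues. A complete answer returns, in place of $d$, the subspace $\mathscr N(x)$ and the restriction of $H(x)$ to it. From these the algorithm can obtain a direction satisfying (4) with $\theta=1$. It can also correct the solve to any other treatment of the nonpositive eigenvalues.

### 2.2. Measuring the efficiency

Let $N(\sigma,\theta)$ be the smallest number of queries with which a deterministic algorithm, knowing all the parameters, can guarantee (3). The guarantee must hold in every dimension, for every $f$ satisfying A1 and A2, and for every choice of directions satisfying (4). A lower bound for complete answers is also a lower bound for $N(\sigma,\theta)$.

Our results are stated in terms of

$$m_-(\sigma)=\min\Big\{\sqrt\chi,\ \max\{(\sigma/\gamma)^{1/2},(\gamma/\sigma)^{2/5}\}\Big\},$$

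$$m_+(\sigma)=\begin{cases}m_-(\sigma)&\text{if }\sigma\geqslant\gamma,\\ \min\{\sqrt\chi,\ (\gamma/\sigma)^{1/2}(1+\log(\gamma/\sigma))\}&\text{if }\sigma<\gamma,\end{cases}$$

with $m_-(0)=m_+(0)=\sqrt\chi$.

Replacing $f(x)$ by $f(rx)/(\varepsilon r)$, with $r=\sqrt{\varepsilon/L_2}$, and $\sigma$ by $\sigma/\gamma$, gives an equivalent problem in which

$$\varepsilon=L_2=\gamma=1,\qquad L_1=\chi,\qquad \Delta=T. \tag{5}$$

We use this normalization in the proofs concerning (3).

## 3. The information contained in the directions

In this section we adapt the resisting oracle of Nemirovski and Yudin [16] to our queries. Consider a function

$$F(z)=\tfrac12z^{\mathrm T}Az+G(z),\qquad z\in\mathbb R^q,$$

with $A$ positive definite and $G$ twice continuously differentiable. Let $V_0\subset\dots\subset V_p$ be coordinate subspaces, and let $\omega_0>0$. We say that $z$ is *within stage $k$* if all its coordinates outside $V_k$ are smaller than $\omega_0$ in absolute value. We require the following conditions for $0\leqslant k<p$.

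C1. Both $A$ and $(A+\sigma I)^{-1}$ map $V_k$ into $V_{k+1}$.

C2. If $z$ is within stage $k$, then $V_k$ contains $\nabla G(z)$ and the range of $\nabla^2G(z)$.

C3. If $z$ is within stage $k$, then $V_k$ contains every eigenvector of $\nabla^2F(z)$ with a nonpositive eigenvalue.

To hide the coordinates, we extend $F$ to $q\times K$ matrices, with the Frobenius norm, by

$$\bar F(Z)=\tfrac12\operatorname{tr}(Z^{\mathrm T}AZ)+G(Ze_1).$$

For a linear isometry $U$ from $\mathbb R^{q\times K}$ onto $\mathbb R^{qK}$, we define $f_U=\bar F\circ U^{-1}$. Repeated eigenvalues and a random rotation are used in a similar way by Chewi et al. [7].

**Lemma 1.** *Assume that C1–C3 hold. Consider an algorithm that is applied to $f_U$, makes fewer than $p$ queries with complete answers, and returns $\hat x$.*

*(a) If the algorithm is deterministic and $K\geqslant2p$, there exists $U$ such that $(U^{-1}\hat x)e_1$ is within stage $p-1$.*

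*(b) If it is randomized, its query points and $\hat x$ have norm at most $R$, and $K\geqslant20pq\max\{1,R^2/\omega_0^2\}$, there exists $U$ for which the same conclusion holds with probability at least $0.9$.*

**Proof.** For a subspace $Y\subset\mathbb R^K$, let $\mathscr W(k,Y)$ be the space of matrices $ve_1^{\mathrm T}+Z'$, where $v\in V_k$ and the rows of $Z'$ belong to $Y$. From C1, left multiplication by $A$ or by $(A+\sigma I)^{-1}$ maps $\mathscr W(k,Y)$ into $\mathscr W(k+1,Y)$.

Consider first a query $(Z,X)$ to $\bar F$, with $Z,X\in\mathscr W(k,Y)$ and $z=Ze_1$ within stage $k$. We claim that all returned vectors belong to $\mathscr W(k+1,Y)$. The gradient and the Hessian product are

$$AZ+\nabla G(z)e_1^{\mathrm T}\qquad\text{and}\qquad AX+\nabla^2G(z)Xe_1e_1^{\mathrm T},$$

and the claim for them follows from C2. The Hessian acts as $A$ on every column but the first, so C3 gives $\mathscr N(Z)\subset\mathscr W(k,Y)$. Let $W$ be the result of the solve, and write $W=W_-+W_+$ and $X=X_-+X_+$, where $W_-$ and $X_-$ are the projections onto $\mathscr N(Z)$. On the orthogonal complement of $\mathscr N(Z)$ the Hessian is not modified. Therefore

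$$(A+\sigma I)W_+=X-X_--\nabla^2G(z)W_+e_1e_1^{\mathrm T}\in\mathscr W(k,Y),$$

and the claim follows.

Next, if $Z\in\mathscr W(k,Y)$, each row of $Z$ whose index is outside $V_k$ belongs to $Y$. Denoting by $\Pi_Y$ the orthogonal projection onto $Y$, it follows that $Ze_1$ is within stage $k$ whenever

$$\|Z\|\,\|\Pi_Ye_1\|<\omega_0. \tag{6}$$

(a) We define $U$ gradually. Before query $k+1$, it is defined on $\mathscr W=\mathscr W(k,Y)$, and $U\mathscr W$ contains all vectors submitted or returned. Initially $Y=\{0\}$.

A new vector is incorporated as follows. Choose a unit vector $e$ orthogonal to $U\mathscr W$ such that the new vector lies in the span of $U\mathscr W$ and $e$. Take a matrix $\Gamma\notin\mathscr W$ and map its normalized projection onto $\mathscr W^\perp$ to $e$. Then add the rows of $\Gamma$ to $Y$, and extend $U$ isometrically to the enlarged space $\mathscr W$.

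For each query we incorporate $x$ and $v$, and extend $U$ to $\mathscr W(k+1,Y)$. If (6) holds for $Z=U^{-1}x$, the claim shows that the answer is the same for all further extensions of $U$. At the end we incorporate $\hat x$, so at most $2p-1$ matrices $\Gamma$ are needed. We take each of them with a single nonzero entry, in a new column other than the first. Then $\Pi_Ye_1=0$ and (6) always holds, which proves (a).

(b) Fix the random choices of the algorithm and take $U$ uniformly distributed. We reveal $U$ on the same increasing family of spaces, maintaining the following property: given what has been revealed, $U$ is uniform among the isometries with the known restriction to $\mathscr W$.

As long as (6) holds at the query points, the vector $e$ is determined by the revealed information. Hence $U^{-1}e$ is uniform on the unit sphere of $\mathscr W^\perp$. Let $\Gamma=\rho\,U^{-1}e+\Gamma'$, where $\rho$ has a chi distribution with $\dim\mathscr W^\perp$ degrees of freedom, $\Gamma'$ is standard Gaussian on $\mathscr W$, and both are drawn independently. Then $\Gamma$ is a standard Gaussian matrix, independent of the past. Revealing $\Gamma$, and then $U$ on the enlarged space, preserves the property above.

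If the process ends early or (6) fails, we draw the remaining matrices $\Gamma$ independently. The final space $Y$ is then spanned by fewer than $2pq$ independent Gaussian vectors, so that $\mathbb E\|\Pi_Ye_1\|^2\leqslant2pq/K$. By Markov's inequality, $R\|\Pi_Ye_1\|<\omega_0$ with probability at least $0.9$. In that event (6) holds at every query point and at $\hat x$. Averaging over the random choices of the algorithm gives the required $U$. □

## 4. The worst-case problems

### 4.1. A chain with slack variables

Let $m\geqslant1$ be an integer. For $u\in\mathbb R^{3m}$ and $1\leqslant i<3m$, define

$$(Du)_i=u_i-u_{i+1},\qquad (Su)_i=u_i+u_{i+1},\qquad P=I+m^2D^{\mathrm T}D.$$

Let $b$ have its first $m$ entries equal to $m^{-1/2}$ and the rest equal to zero. Define $a$ in the same way from the last $m$ entries. The next result shows that a force along $b$ moves the other end of the chain by an amount independent of $m$.

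**Lemma 2.** *The numbers $a^{\mathrm T}P^{-1}a$, $a^{\mathrm T}P^{-1}b$ and $b^{\mathrm T}P^{-1}b$ belong to $[\mu,1]$, where $\mu=e^{-9}/3$.*

**Proof.** The upper bound follows from $P\succeq I$. Let $w=P^{-1}e_k$. As $P$ is a symmetric M-matrix with unit row sums, $w\geqslant0$ and $\sum_i w_i=1$. For $i<k$, adding the first $i$ equations gives

$$m^2(w_{i+1}-w_i)=w_1+\dots+w_i,$$

and thus $w_i\leqslant w_{i+1}\leqslant(1+3/m)w_i$. The same argument applies from the other end. Hence $w_k$ is the largest entry, and every entry is at least $e^{-9}w_k\geqslant\mu/m$. The lower bound follows by adding the relevant entries of $P^{-1}$. □

For $\omega\in(0,1]$, let $\psi$ be the even convex function given by

$$\psi(0)=\psi'(0)=0,\qquad \psi''(t)=\min\{1,\max\{0,|t|-\omega\}\}.$$

It vanishes on $[-\omega,\omega]$. If $t'=|t|-\omega>0$, then $|\psi'(t)|$ equals $t'^2/2$ for $t'\leqslant1$, and $t'-\frac12$ otherwise. In both cases $t'\leqslant\sqrt{2|\psi'(t)|}+|\psi'(t)|\leqslant\omega/2+2|\psi'(t)|/\omega$. Applying $\psi'$ by components, we obtain for $y\in\mathbb R^{3m-1}$

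$$\|y\|\leqslant2\omega\sqrt{3m}+2\|\psi'(y)\|/\omega. \tag{7}$$

Take $\omega=m^{-1/4}$ and $\eta=c_0\omega$, where $c_0\leqslant1/8$ is an absolute constant fixed in Lemma 4. For small shifts, $0\leqslant\sigma\leqslant\eta^2/(34m^2)$, we define

$$Q(u,y)=\tfrac12\|u\|^2+\tfrac12\|mDu+\eta y\|^2-\tfrac\sigma2\|y\|^2+\sum_i\psi(y_i). \tag{8}$$

For large shifts, $\sigma\geqslant m^2$, we define instead

$$Q(u,y)=\tfrac12u^{\mathrm T}Pu+\tfrac{m^2}2\|y+\zeta Su\|^2,\qquad\zeta=(1+m^2/\sigma)^{1/2}\leqslant\sqrt2. \tag{9}$$

Woodworth and Srebro [21] use chains whose edge functions are flat near zero. In (8) the flat part is carried by a separate variable. This keeps the Lipschitz constant of the Hessian independent of $m$.

Let $A_0$ be the matrix of the quadratic part of $Q$, that is, of all its terms except those containing $\psi$. For $z=(u,y)\neq0$ we have

$$z^{\mathrm T}A_0z-\tfrac12\|u\|^2>0. \tag{10}$$

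This is immediate for (9). For (8), let $\xi=mDu+\eta y$. From $\eta\|y\|\leqslant\|\xi\|+2m\|u\|$ we get $\eta^2\|y\|^2\leqslant17m^2(\|\xi\|^2+\frac14\|u\|^2)$, and therefore

$$z^{\mathrm T}A_0z-\tfrac12\|u\|^2\geqslant\tfrac14\|u\|^2+\frac{\eta^2}{34m^2}\|y\|^2. \tag{11}$$

### 4.2. Connecting the chains

We join $J$ chains by product terms similar to those of Carmon et al. [4]. An additional precaution is needed. An eigenvector with a negative eigenvalue solves a shifted linear system, and it could reveal the whole of the next chain. We avoid this by placing all negative curvature at points where the next chain is disconnected.

Fix a nondecreasing $C^\infty$ function $\Lambda$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$, and let $\Phi(t)=2+\arctan t$. Choose an absolute constant $\kappa\in(0,\frac12]$ such that the Hessian of $(s,t)\mapsto\kappa\Lambda(s)\Phi(t)$ has norm at most $\frac12$ everywhere. Let

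$$\tau=\frac{\kappa\mu}{20},\qquad\Psi(t)=\frac3\mu\int_0^t\Lambda(s/\tau)\,ds.$$

Thus $\Psi(t)=0$ for $t\leqslant\tau$, and $\Psi'(t)=3/\mu$ for $t\geqslant2\tau$. For $z=(u_j,y_j)_{j=1}^J$ we define

$$F(z)=\sum_{j=1}^J\Big[Q(u_j,y_j)-\Psi(a^{\mathrm T}u_j)-\kappa\Lambda(a^{\mathrm T}u_{j-1})\Phi(b^{\mathrm T}u_j)\Big], \tag{12}$$

where $a^{\mathrm T}u_0$ stands for the constant $2$. The matrix $A$ is block diagonal with $J$ copies of $A_0$, and $G$ collects the remaining terms.

We order the coordinates chain by chain, and within chain $j$ as $u_{j,1},y_{j,1},u_{j,2},\dots,u_{j,3m}$. For $k=(j-1)m+i$, with $0\leqslant i<m$, let $V_k$ be spanned by the coordinates up to and including $u_{j,m+i}$. Finally, let $p=Jm$, let $V_p$ be the whole space, and let $\omega_0=\tau/\sqrt m$.

**Lemma 3.** *The function (12) satisfies C1–C3. Furthermore, for an absolute constant $C\geqslant1$, the norms of $A$ and $\nabla^2F$ are at most $Cm^2$, $\nabla^2F$ has Lipschitz constant $C$, and $F(0)-\inf F\leqslant CJ$.*

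**Proof.** The matrix $A_0$ only couples variables among $u_i$, $y_i$ and $u_{i+1}$, so $AV_k\subset V_{k+1}$. Consider now a linear system with matrix $A_0+\sigma I$. Its block for $y$ is diagonal. Eliminating $y$ leaves the quadratic form $(1+\sigma)\|u\|^2$ in case (8), and

$$(1+\sigma)\|u\|^2+m^2\|Du\|^2+\frac{\zeta^2m^2\sigma}{m^2+\sigma}\|Su\|^2=(1+\sigma)\|u\|^2+2m^2\sum_i(u_i^2+u_{i+1}^2)$$

in case (9). Both forms are diagonal. Suppose that the right-hand side vanishes after the coordinate $u_i$. Then so does the reduced right-hand side, and the solution has $u_l=0$ for $l>i$. Back substitution gives $y_l=0$ for $l>i$. This proves C1.

Let $z$ be within stage $k=(j-1)m+i$. The coordinates outside $V_k$ are smaller than $\omega$ in absolute value, and $|a^{\mathrm T}u_l|<\tau$ for all $l\geqslant j$. Since $b^{\mathrm T}u_j$ involves only coordinates in $V_k$, every term of $G$ that involves other coordinates vanishes in a neighborhood of $z$. This proves C2.

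For the same $z$, let $l$ be the largest index with $\Psi''(a^{\mathrm T}u_l)\neq0$, and take $l=0$ if there is none. Then $l<j$. If $l>0$ we have $a^{\mathrm T}u_l<2\tau<1$, so the term joining chains $l$ and $l+1$ vanishes near $z$. Thus

$$\nabla^2F(z)=\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix}, \tag{13}$$

where $H_1$ corresponds to the first $l$ chains, which are contained in $V_k$. In $H_2$, the terms with $\Psi$ make no contribution and those with $\psi$ are convex. The product terms act on mutually orthogonal pairs of unit vectors, so they reduce the quadratic form by at most half the squared norm of its $u$ components. From (10), $H_2$ is positive definite, and C3 follows.

The bound on $\|A\|$ follows from $\|D\|,\|S\|\leqslant2$. Each of the three families of terms in $G$ acts on mutually orthogonal subspaces, and each term has a bounded and Lipschitz-continuous Hessian, with absolute constants. This gives the bounds for $\nabla^2F$. Finally, $F(0)\leqslant0$, and from (10) each summand in (12) is at least $\frac14\|u_j\|^2-3\|u_j\|/\mu-2\geqslant-9/\mu^2-2$. □

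We now show that the gradient cannot be small until the last chain has been crossed.

**Lemma 4.** *For a suitable absolute constant $c_0$, the condition $\|\nabla F(z)\|\leqslant\tau/2$ implies $a^{\mathrm T}u_j\geqslant2$ for all $j$. In particular, $\|\nabla F(z)\|>\tau/2$ whenever $z$ is within stage $p-1$.*

**Proof.** Fix $j$ and write $(u,y)=(u_j,y_j)$. The corresponding components of $\nabla F$ are $r_u=\nabla_uQ-h$ and $r_y=\nabla_yQ$, where $h=\alpha a+\beta b$ and

$$\alpha=\Psi'(a^{\mathrm T}u)+\kappa\Lambda'(a^{\mathrm T}u)\Phi(b^{\mathrm T}u_{j+1}),\qquad\beta=\kappa\Lambda(a^{\mathrm T}u_{j-1})\Phi'(b^{\mathrm T}u).$$

The second term of $\alpha$ is absent for $j=J$. Note that $\alpha,\beta\geqslant0$, and that $\|h\|\leqslant C_0$ for an absolute constant $C_0$ independent of $c_0$. We take $c_0=\tau/(4C_0+16)$ and show first that

$$\|u-P^{-1}h\|\leqslant2\tau. \tag{14}$$

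(a) In case (9) we have $Pu-h=r_u-\zeta S^{\mathrm T}r_y$. The norm of this vector is at most $(1+2\sqrt2)\tau/2$, and (14) follows.

(b) In case (8), with $\xi=mDu+\eta y$, we have

$$u=P^{-1}(h+r_u-\eta mD^{\mathrm T}y),\qquad\psi'(y)=r_y-\eta\xi+\sigma y. \tag{15}$$

The singular value decomposition of $D$ gives $\|mDP^{-1}\|\leqslant\frac12$ and $0\preceq m^2DP^{-1}D^{\mathrm T}\preceq I$. Substituting the first equation of (15) into $\xi$, we obtain $\|\xi\|\leqslant C_0+1+\eta\|y\|$. As $\sigma\leqslant\eta\leqslant1$, the second equation then gives $\|\psi'(y)\|\leqslant C_0+2+2\eta\|y\|$. From (7) and $\omega^2\sqrt m=1$,

$$\eta\|y\|\leqslant c_0\big(4+2\|\psi'(y)\|\big)\leqslant c_0(2C_0+8)+4c_0\eta\|y\|.$$

Since $4c_0\leqslant\frac12$, it follows that $\eta\|y\|\leqslant\tau$. The first equation of (15) now implies (14).

From (14) and Lemma 2,

$$a^{\mathrm T}u\geqslant\mu(\alpha+\beta)-2\tau,\qquad|b^{\mathrm T}u|\leqslant\alpha+\beta+2\tau. \tag{16}$$

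We proceed by induction, assuming $a^{\mathrm T}u_{j-1}\geqslant2$. If $\alpha+\beta\leqslant1$, then $|b^{\mathrm T}u|\leqslant2$ and $\beta\geqslant\kappa/5$. Thus $\alpha+\beta\geqslant\kappa/5$ in all cases, and (16) gives $a^{\mathrm T}u\geqslant2\tau$. But then $\alpha\geqslant3/\mu$, and a second use of (16) gives $a^{\mathrm T}u\geqslant3-2\tau\geqslant2$.

The last statement holds because $a^{\mathrm T}u_J<\tau$ within stage $p-1$. □

The preceding lemmas lead to our main lower bound.

**Theorem 1.** *Let $\sigma\geqslant0$, and consider an algorithm that makes fewer than $cT\,m_-(\sigma)$ queries with complete answers and returns $\hat x$.*

*(a) If the algorithm is deterministic, there is a function satisfying A1 and A2 for which $\|g(\hat x)\|>\varepsilon$. Its dimension is polynomial in $T$ and $\chi$.*

*(b) If the algorithm is randomized, and its query points and $\hat x$ have norm at most $R$, with $R$ independent of the dimension, there is a function satisfying A1 and A2 for which $\|g(\hat x)\|>\varepsilon$ with probability at least $0.9$. Its dimension is polynomial in $T$, $\chi$ and $R\sqrt{L_2/\varepsilon}$.*

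**Proof.** We use (5). Take $C$ from Lemma 3, and let

$$\ell=2C/\tau,\qquad J=\lfloor T/\ell^2\rfloor,\qquad f(x)=\frac{2\ell}{\tau}f_U(x/\ell). \tag{17}$$

Then $g(x)=(2/\tau)\nabla f_U(x/\ell)$ and $H(x)=\nabla^2f_U(x/\ell)/C$. From Lemma 3, $f$ satisfies A1 and A2 whenever $m^2\leqslant\chi$. A query to $f$ with shift $\sigma$ is equivalent to a query to $f_U$ with shift $C\sigma$.

Let $m=\lfloor c'm_-(\sigma)\rfloor$, where $c'\leqslant1$ is a small absolute constant, and suppose first that $m\geqslant2$. If $\sigma\geqslant1$, then $C\sigma\geqslant m^2$, and we use (9) with shift $C\sigma$. If $\sigma<1$, then $\sigma\leqslant(c'/m)^{5/2}$. For $c'$ small enough this gives $C\sigma\leqslant\eta^2/(34m^2)$, and we use (8) with shift $C\sigma$.

If instead $\lfloor c'm_-(\sigma)\rfloor<2$, we take $m=1$ and use (8) with shift zero. In this case C1 holds for every shift, since $V_{k+1}$ contains the whole of each chain that meets $V_k$.

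In all cases $m^2\leqslant\chi$ and $p=Jm\geqslant cT\,m_-(\sigma)$. Lemmas 1 and 4 give $\|g(\hat x)\|>1$, with the stated probability in case (b). The dimension is $qK$, where $q<6Jm$ and $K$ is given in Lemma 1. □

Modified Cholesky factorizations depend on the coordinates, so they are not of the form described in Section 2.1. Nevertheless, the same function gives a bound for the methods based on them, including that of Olivares et al. [19].

**Corollary 1.** *There is a function satisfying A1 and A2 with the following property. Suppose that at each iterate the two directions are computed from the Gill–Murray factorization of $H(x_k)$, with a pivot tolerance at most $c\gamma\chi^{-5/4}$. If each new iterate lies in the span of the gradients and directions computed so far, then $\|g(x_k)\|>\varepsilon$ for all $k<cT\sqrt\chi$.*

**Proof.** Use (17) for $\sigma=0$, with $F$ in place of $f_U$. Let $x_k\in V_{2k}$, with $2k+2<p$, and consider the blocks of $H(x_k)$ given by (13). The factorization [9] replaces each pivot $c_{jj}$ by

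$$\max\Big\{|c_{jj}|,\ \max_{i>j}c_{ij}^2/\bar\beta^2,\ \bar\delta\Big\},$$

where the $c_{ij}$ are the entries of the current Schur complement, $\bar\beta^2$ is at least the largest diagonal entry of $H(x_k)$, and $\bar\delta$ is the tolerance.

The elimination does not couple the two blocks. From (11), the eigenvalues of the second block are at least $c\chi^{-5/4}\geqslant\bar\delta$. Its Schur complements therefore satisfy $c_{jj}\geqslant\bar\delta$ and $c_{ij}^2\leqslant c_{ii}c_{jj}\leqslant\bar\beta^2c_{jj}$, and none of its pivots is changed. Hence the diagonal modification $E$ is supported on the first block. So is the direction of negative curvature, which is obtained by a triangular solve from a negative pivot.

From C1 and C2, $g(x_k)\in V_{2k+1}$. The equation $(H(x_k)+E)s_k=-g(x_k)$ then gives $As_k\in V_{2k+1}$, so that $s_k\in V_{2k+2}$. By induction, $x_k\in V_{2k}$ whenever $2k<p$, and the result follows from Lemma 4. □

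### 4.3. Convex problems

A single chain shows that the limitation of the Newton direction does not depend on nonconvexity.

**Theorem 2.** *Let $\sigma=0$, and let $L_1$, $L_2$, $R_0$ and $\varepsilon_f$ be any positive numbers. For every deterministic algorithm making fewer than $\lfloor c(L_1R_0^2/\varepsilon_f)^{1/2}\rfloor$ queries, there is a function satisfying A2, with positive definite Hessian and a minimizer of norm at most $R_0$, for which the returned point satisfies $f(\hat x)-\min f>\varepsilon_f$.*

**Proof.** Take $\omega=m^{-1/2}$, $\delta\in(0,1]$ and $\eta=\min\{\delta\omega,\mu/6\}$, and let

$$F(u,y)=\tfrac12\|u\|^2+\tfrac12\|mDu+\eta y\|^2+\delta\sum_i\psi(y_i)-b^{\mathrm T}u.$$

Its Hessian is positive definite, has norm at most $11m^2$, and has Lipschitz constant $\delta$. Conditions C1 and C2 hold with $p=m$, as in Lemma 3, and C3 is trivial.

Let $(u^*,y^*)$ be the minimizer and $\xi^*=mDu^*+\eta y^*$. From $F(u^*,y^*)\leqslant0$ we get $\|u^*\|\leqslant2$ and $\|\xi^*\|\leqslant1$. As $\delta\psi'(y^*)=-\eta\xi^*$, inequality (7) gives $\|y^*\|\leqslant6$. Thus the minimizer has norm at most $7$. Moreover, $u^*=P^{-1}(b-\eta mD^{\mathrm T}y^*)$, so that $a^{\mathrm T}u^*\geqslant\mu-3\eta\geqslant\mu/2$. Within stage $p-1$ we have $a^{\mathrm T}u<\tau\leqslant\mu/4$. Since $F-\frac12\|u\|^2$ is convex,

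$$F(u,y)-\min F\geqslant\tfrac12\|u-u^*\|^2\geqslant\mu^2/32.$$

Now apply Lemma 1(a) to $f(x)=(64\varepsilon_f/\mu^2)f_U(7x/R_0)$. Assumption A2 holds if $m=\lfloor c(L_1R_0^2/\varepsilon_f)^{1/2}\rfloor$ and $\delta$ is small enough. □

This is the order of the accelerated gradient method (see Nesterov [17]). With adjustable shifts, the method of Monteiro and Svaiter [14] has order $(L_2R_0^3/\varepsilon_f)^{2/7}$, up to a logarithm.

### 4.4. The quality of the negative curvature direction

A much simpler function gives the second term in (2).

**Lemma 5.** *For all $\sigma\geqslant0$, it holds that $N(\sigma,\theta)\geqslant T/(32\theta^3)$.*

**Proof.** We use (5). Let $J=\lfloor T/(32\theta^3)\rfloor$ and $n=3J+2$. For orthonormal vectors $w_0,\dots,w_J$, let

$$f(x)=8\cos\frac{w_0^{\mathrm T}x}2+8\theta^3\sum_{i=1}^J\cos\frac{w_i^{\mathrm T}x}{2\theta}.$$

This function satisfies A1 and A2 for $T\geqslant32$ and $\chi\geqslant2$. Consider an algorithm that makes at most $J$ queries. At query $k$, choose $w_k$ orthogonal to $w_1,\dots,w_{k-1}$ and to all submitted vectors, including the current ones, and return $d=w_k$. At the end, choose $w_0$ and any remaining vectors in the same way, and also orthogonal to the returned point $\hat x$.

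No answer depends on the vectors chosen after it, so the answers are consistent with the final function. At each query point, $\lambda(x)=-2$ and $d^{\mathrm T}H(x)d=-2\theta$, so (4) holds. But $\lambda(\hat x)=-2$, and (3) fails. □

## 5. An algorithm of optimal order

The algorithm in this section follows the pattern of Carmon et al. [3] and Royer and Wright [20]. It uses the direction of negative curvature when that direction is significant, and otherwise solves a regularized system by an iterative method. We describe it under the normalization (5). The following accuracy for the inner iteration avoids logarithmic factors in (2).

**Lemma 6.** *Assume that $\lambda(x)\geqslant-\frac12$, and let $B=H(x)+I$ and $g=g(x)$. Then $O(m_+(\sigma))$ queries at $x$ provide a vector $s$ such that*

$$\|Bs+g\|\leqslant\tfrac18(g^{\mathrm T}B^{-1}g)^{1/2}. \tag{18}$$

**Proof.** Let $M$ be $(\chi+1)I$ or, if $\sigma>0$, $|H(x)|+\sigma I$. For any polynomial $\pi$ of degree $k\geqslant1$ with $\pi(0)=1$, we can compute with $O(k)$ queries the vector $s$ satisfying $Bs+g=\pi(BM^{-1})g$. Let $t$ be an eigenvalue of $H(x)$, and let $w$ be the corresponding eigenvalue of $BM^{-1}$. It is enough to ensure that $|\pi(w)|\sqrt{t+1}\leqslant\frac18$.

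Denote by $\mathcal T_j$ the Chebyshev polynomials, and let

$$\pi_k(w)=\frac{(-1)^k\mathcal T_{2k+1}(\sqrt w)}{(2k+1)\sqrt w}.$$

This polynomial has degree $k$, and satisfies $\pi_k(0)=1$ and $\sqrt w\,|\pi_k(w)|\leqslant1/(2k+1)$ on $[0,1]$.

(a) For $M=(\chi+1)I$ we have $w\in(0,1]$ and $|\pi_k(w)|\sqrt{t+1}\leqslant\sqrt{\chi+1}/(2k+1)$. A degree $O(\sqrt\chi)$ is sufficient.

(b) For $\sigma\geqslant1$ and $M=|H(x)|+\sigma I$, we have $w=(t+1)/(|t|+\sigma)\in(0,1]$ and $1-w\leqslant\sigma/(|t|+\sigma)$. The choice $\pi(w)=(1-w)\pi_k(w)$ gives $|\pi(w)|\sqrt{t+1}\leqslant\sqrt\sigma/(2k+1)$. A degree $O(\sqrt\sigma)$ is sufficient.

(c) For $0<\sigma<1$ and the same $M$, we have $w\in[\frac13,1/\sigma]$ and $|1-w|\sqrt{t+1}\leqslant1/\sigma$. Multiply $1-w$ by the Chebyshev polynomial for that interval, normalized to be one at zero. The latter is bounded by $\sigma/8$ on the interval for a degree $O(\sigma^{-1/2}(1+\log(1/\sigma)))$.

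The cheapest applicable choice gives the result. □

The resulting scheme is the following.

> **Algorithm**
>
> Let $x=0$
>
> **Repeat**
>
> 1. Obtain $d$ at $x$, and choose its sign so that $g(x)^{\mathrm T}d\leqslant0$.
> 2. If $d^{\mathrm T}H(x)d\leqslant-\theta/2$, replace $x$ by $x+\theta d$ and start a new iteration.
> 3. Compute $s$ satisfying (18), and let $\nu=(s^{\mathrm T}Bs)^{1/2}$.
> 4. If $\nu\leqslant\frac14$, **return** $x+s$. Otherwise, replace $x$ by $x+s/(4\nu)$.

**Theorem 3.** *Under A1 and A2, the algorithm returns a point satisfying (3) after $O(T(m_+(\sigma)+\theta^{-3}))$ queries. Consequently,*

$$cT\big(m_-(\sigma)+\theta^{-3}\big)\leqslant N(\sigma,\theta)\leqslant CT\big(m_+(\sigma)+\theta^{-3}\big), \tag{19}$$

*and $N(0,\theta)$ has the order given in (2).*

**Proof.** From Taylor's theorem, a step along $d$ changes $f$ by at most $-\theta^3/4+\theta^3/6=-\theta^3/12$. There are at most $12T/\theta^3$ such iterations, and each uses two queries.

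In any other iteration, (4) implies $\lambda(x)\geqslant-\frac12$. Then $B\succeq\frac12I$ and Lemma 6 applies. Let $r=Bs+g$, and write $\|v\|_*=(v^{\mathrm T}B^{-1}v)^{1/2}$. From (18), $\|r\|_*\leqslant\sqrt2\|r\|\leqslant\|g\|_*/5$. Hence $\nu=\|r-g\|_*\geqslant\frac45\|g\|_*$, and

$$\|r\|\leqslant\nu/4,\qquad\|r\|_*\leqslant\nu/4,\qquad\|s\|\leqslant\sqrt2\,\nu,\qquad g^{\mathrm T}s=r^{\mathrm T}s-\nu^2\leqslant-\tfrac34\nu^2.$$

If $\nu\leqslant\frac14$, then $\|s\|<\frac12$, and

$$\|g(x+s)\|\leqslant\|r\|+\|s\|+\tfrac12\|s\|^2<1,\qquad\lambda(x+s)\geqslant-\tfrac12-\|s\|>-1.$$

Thus the returned point satisfies (3).

If $\nu>\frac14$, let $\alpha=1/(4\nu)<1$. As $\|\alpha s\|<1$,

$$f(x+\alpha s)-f(x)\leqslant-\tfrac34\alpha\nu^2+\tfrac12\alpha^2\nu^2-\tfrac12\|\alpha s\|^2+\tfrac16\|\alpha s\|^3\leqslant-\tfrac14\alpha^2\nu^2=-\tfrac1{64}.$$

Therefore $s$ is computed at most $64T+1$ times, which gives the upper bound. The lower bound in (19) follows from Theorem 1 and Lemma 5. Finally, $T\sqrt\chi=\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4}$. □

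## 6. Analysis of the results

Table 1 summarizes (19) for exact directions of negative curvature. For fixed $\Delta$, $L_1$, $L_2$ and $\theta$, it follows from (19) that a shift $\sigma(\varepsilon)$ allows $O(\varepsilon^{-3/2})$ queries as $\varepsilon\to0$ if and only if $\sigma(\varepsilon)=\Theta(\sqrt\varepsilon)$.

**Table 1.** Optimal number of queries for $\theta=1$, up to absolute constants

| Shift | $N(\sigma,1)$ |
|---|---|
| $0\leqslant\sigma\leqslant\gamma\chi^{-5/4}$ | $T\sqrt\chi$ |
| $\gamma\chi^{-5/4}<\sigma<\gamma$ | between $T(\gamma/\sigma)^{2/5}$ and $T(\gamma/\sigma)^{1/2}(1+\log(\gamma/\sigma))$ |
| $\gamma\leqslant\sigma\leqslant L_1$ | $T(\sigma/\gamma)^{1/2}$ |
| $\sigma>L_1$ | $T\sqrt\chi$ |

Regarding the question raised by Olivares et al. [19], the bound (2) has a threshold at $\theta=\chi^{-1/6}$. Above this value, better directions of negative curvature do not change the worst-case order. Below it, the cost grows as $\theta^{-3}$, and no deterministic refinement based on products and solves avoids this growth. A Lanczos iteration from a random vector does avoid it, with high probability and at the price of a factor logarithmic in the dimension (see Kuczyński and Woźniakowski [11], and Royer and Wright [20]). From Theorem 1(b), randomized methods with bounded query points cannot avoid the first term in (2).

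These bounds count every product and every solve. They are bounds on the number of iterations only for methods that perform a bounded number of such operations per iteration. They also refer to large dimensions, and they do not apply to methods that use the entries of the Hessian in other ways, apart from the case treated in Corollary 1.

## 7. Conclusions

We have determined, up to absolute constants, the dimension-free query complexity of deterministic methods based on unshifted Newton directions and directions of negative curvature of a given quality. Its order is never better than $\varepsilon^{-7/4}$. The gap to regularized Newton methods therefore comes from the directions themselves, and no improvement of the search can close it.

Two questions remain open. For shifts between $\gamma\chi^{-5/4}$ and $\gamma$, our exponents $2/5$ and $1/2$ do not match. Also, our lower bounds do not cover rules that shift the whole spectrum by an amount depending on the point, such as a multiple of $|\lambda(x)|$.
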